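# A Vaaler Theorem for Certified Hypercylinders, with the Critical Radius in Large Codimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Projected randomized smoothing certifies a hypercylinder: the points within distance $R$ of an affine subspace of codimension $p$. Pfrommer, Anderson and Sojoudi bound its volume inside the $d$-dimensional unit cube using Vaaler's theorem. We ask for the best bound valid for all projections when the subspace passes through the center of the cube. For large $p$, we show that coordinate projections give the least volume, in every dimension $d$, if $R^2\le p/12-1/126-o(1)$. If $R^2\ge p/12-1/126+o(1)$, some other projection gives less. At the transition the hypercylinder fills asymptotically half of the cube. For every $p$, coordinate projections are minimal when $R\le c\sqrt p$, and are within a factor $\sqrt{\pi(p+1)}$ of minimal at all radii. Hence, for large $p$, the factor $(1-2R)^{d-p}$ in the centered case of the earlier bound can be deleted, and the resulting bound is attained. We also obtain off-center bounds, which we do not claim to be sharp.

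## 1 Introduction

Randomized smoothing produces a classifier whose prediction is provably constant on an $\ell_2$-ball around an input (Cohen et al., 2019). In high dimensions this ball is a minute part of the input cube. Pfrommer et al. (2023) enlarge it by projecting onto $p$ orthonormal directions before smoothing. The ball then extends along the nullspace to a hypercylinder, which they score by its volume inside the cube.

Their main theorem bounds this volume from below by
$$\omega_pR^p(1-2R-2t)^{d-p},\qquad 0\le R\le 1/2-t. \tag{1}$$
Here $\omega_p$ is the volume of the unit ball of $\mathbb R^p$, and $t$ is the $\ell_\infty$-distance from the center of the cube to the axis of the hypercylinder. The proof rests on the theorem of Vaaler (1979) that coordinate subspaces give the smallest central sections of the cube. The passage from sections to hypercylinders is costly. Even at $t=0$, the bound decays exponentially in $d$ and eventually decreases in $R$.

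We determine how far (1) can be improved at $t=0$. No bound can exceed the volume of a coordinate hypercylinder, so the question is whether Vaaler's theorem survives when the subspace is thickened. It cannot survive at all radii, since a coordinate hypercylinder contains the whole cube once $R\ge\sqrt p/2$. We show that, in large codimension, it survives until the hypercylinder fills about half of the cube.

### 1.1 Contributions

1. For large $p$, we locate the squared radius at which centered coordinate hypercylinders stop being minimal, up to an additive $o(1)$. It is $p/12-1/126$ (Theorem 2).
2. For every $p$, we prove exact minimality for $R\le c\sqrt p$, and minimality within a factor $\sqrt{\pi(p+1)}$ for all $R$ (Theorems 1 and 2).
3. We deduce volume certificates for every $t<1/2$ that increase with $R$ (Corollary 1).

### 1.2 Related works

**Slabs in the cube.** For $p=1$ a hypercylinder is a slab, and finding the smallest one is a question of V. Milman. Barthe and Koldobsky (2003) proved that the coordinate slab is minimal for $R<3/8$, and studied the problem through the Laplace transform. Theirs is the closest earlier work, and we also use that transform. König and Koldobsky (2011) treat slabs in low-dimensional cubes. We know of no earlier determination of the minimum at radii of order $\sqrt p$ in large codimension.

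**Sections of any codimension.** Vaaler's proof uses the peakedness comparison of Kanter (1977). Applied to a centered hypercylinder, that comparison gives the lower bound $\Pr(\chi_p^2\le2\pi R^2)$. This is strictly below the coordinate volume at every positive radius, and it is exponentially small in $p$ at $R^2=p/12$. König and Rudelson (2020) bound non-central sections. Tang and Tkocz (2026) prove that a central section has volume at least $1+\min\{1,\delta^2\}/24$, where $\delta$ is the Hilbert–Schmidt distance to the coordinate subspaces. We need a stability estimate that keeps growing with $\delta$, and we prove one in Proposition 1.

**Tools.** We use the (B)-theorem of Cordero-Erausquin and Rotem (2023). Representing a complex measure by a positive measure in the complex plane is an idea from physics (Weingarten, 2002). Symmetrizing the characteristic function of a quadratic form is classical; see Götze (1979).

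### 1.3 Notation

We write $\mathcal C^d=[-1/2,1/2]^d$, and $B_n(R)$ for the centered Euclidean ball in $\mathbb R^n$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. The vector $X$ is uniform on $\mathcal C^d$, and $G$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$. Positive constants $c,C$ may change from line to line. They never depend on $d$, $p$ or the projection.

## 2 Classifier architecture

Let $U\in\mathbb R^{d\times p}$ satisfy $U^\top U=I_p$, and put $P=UU^\top$. Projected randomized smoothing applies a smoothed classifier to $U^\top x$. If that classifier is certified with radius $R$, then the prediction is constant on
$$\Delta_x^U(R)=\{y:\|U^\top(y-x)\|\le R\}.$$
The offset in (1) is $t=\min\{\|y\|_\infty:U^\top y=U^\top x\}$. When $t=0$, the certified volume is $F_U(R^2)$, where
$$F_U(s)=\Pr(Q\le s),\qquad Q=X^\top PX.$$

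We call $U$ a *coordinate projection* if $P$ is diagonal. In that case $F_U$ equals
$$F_0(s)=\operatorname{vol}\big(\mathcal C^p\cap B_p(\sqrt s)\big),$$
which is $\omega_ps^{p/2}$ for $s\le1/4$. We measure the distance from this case by
$$D=\sum_{i=1}^dP_{ii}(1-P_{ii})\in[0,p].$$
It vanishes exactly for coordinate projections.

## 3 Volume certificates

We first compare Laplace transforms, and then volumes. All proofs are in the appendix.

### 3.1 Comparing Laplace transforms

Define
$$L_U(z)=\mathbb Ee^{-zQ},\qquad \ell(z)=\int_{-1/2}^{1/2}e^{-zx^2}dx,\qquad r(z)=\frac{L_U(z)}{\ell(z)^p}.$$
A coordinate projection has $r\equiv1$.

**Proposition 1.** *The function $r$ is nondecreasing on $[0,\infty)$, and $\log r(\lambda)\ge cD\min\{\lambda,1\}^2$.*

As $\lambda\to\infty$, $r(\lambda)$ tends to the volume of the central section by the nullspace of $U^\top$. That volume is therefore at least $e^{cD}$. To pass from transforms to volumes, we use the following consequence of the (B)-theorem.

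**Proposition 2.** *The function $\log F_U(s)$ is concave in $\log s$, with slopes in $[0,p/2]$. In particular, it is concave in $s$.*

### 3.2 Lower-bounding the certified volume

The two propositions give an explicit bound without restrictions.

**Theorem 1.** *For all $d\ge p\ge1$, all $U$ and all $s>0$,*
$$F_U(s)\ge\frac{F_0(s)}{\sqrt{\pi(p+1)}}.$$

Our main result says when the denominator can be removed. Put
$$s_p=\frac p{12}-\frac1{126}.$$

**Theorem 2.** *There is an absolute constant $c_0>0$, and for each $\varepsilon>0$ there is an integer $p_0(\varepsilon)$, such that the following hold.*

*(a) If $p\ge1$ and $0<s\le c_0p$, then $F_U(s)>F_0(s)$ for every $d$ and every non-coordinate $U$.*

*(b) If $p\ge p_0(\varepsilon)$ and $0<s\le s_p-\varepsilon$, then $F_U(s)>F_0(s)$ for every $d$ and every non-coordinate $U$.*

*(c) If $p\ge p_0(\varepsilon)$ and $s\ge s_p+\varepsilon$, then $F_U(s)<F_0(s)$ for some $d$ and $U$.*

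A translation and rescaling handles off-center inputs.

**Corollary 1.** *Let $x\in\mathcal C^d$ have offset $t<1/2$, and put $s=R^2/(1-2t)^2$. Then*
$$\operatorname{vol}\big(\mathcal C^d\cap\Delta^U_x(R)\big)\ge\frac{(1-2t)^dF_0(s)}{\sqrt{\pi(p+1)}}.$$
*The denominator can be removed in the ranges of Theorem 2(a) and (b). In particular, if $p$ exceeds an absolute constant and $R\le1/2-t$, the volume is at least $\omega_pR^p(1-2t)^{d-p}$. At $t=0$, coordinate projections attain this last bound for every $d\ge p$.*

### 3.3 Asymptotic behavior at the critical radius

The mean of $Q$ is $p/12$ for every $U$, and its variance is $p/180+D/120$. Moving away from a coordinate projection therefore spreads the distribution, which adds mass to the lower tail. The third cumulant decides where this effect changes sign.

The projection that removes only the average pixel value, with $d=p+1$, overtakes the coordinate projections at $s_p+o(1)$. By Lemma 3 below, $s_p$ is also the median of $F_0$, up to $o(1)$.

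The difficulty is that $D$ can be arbitrarily small or as large as $p$. When it is small, every error term must be proportional to $D$. We obtain such estimates by bounding $r$ in a complex neighborhood whose size does not depend on $d$ or $p$.

### 3.4 Limitations

The constants $c_0$ and $p_0(\varepsilon)$ are not explicit. Some restriction on $p$ is necessary in the last bound of Corollary 1. For $p=2$, $t=0$ and $R=1/2$, averaging over two large blocks gives volume close to $1-e^{-3/2}<\pi/4$. We do not identify the minimizers above the critical radius, and we do not claim sharpness for $t>0$.

## 4 Certified region comparison

Pfrommer et al. use $d=3072$ and $p=450$ for CIFAR-10, and give $R=0.5$ and $t=0.4$ as typical values. Then $s=6.25$ in Corollary 1. Each pair of opposite caps of $B_p(\sqrt s)$ outside the cube fits into a ball of radius $\sqrt{s-1/4}$. Hence
$$F_0(s)\ge\omega_ps^{p/2}\Big(1-p\big(1-\tfrac1{4s}\big)^{p/2}\Big)\ge0.95\,\omega_ps^{p/2}.$$
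The table evaluates the bounds at these parameters. It involves no new experiments.

| Bound | $\log_{10}$ of volume |
|---|---|
| (1), with its optimal radius reduction | $-3160$ |
| Kanter's comparison, rescaled as in Corollary 1 | $-2298$ |
| Corollary 1, explicit form | $-2291$ |

At this radius most of the gain already follows from Kanter's comparison. The advantage of our bounds over that comparison becomes exponential in $p$ when $s$ is proportional to $p$.

## 5 Conclusion

For centered hypercylinders of large codimension, the best volume certificate valid for all projections is the coordinate volume, until that volume reaches about one half. Beyond that point the coordinate volume is no longer a valid certificate. Finding the critical radius for each fixed $p$ remains open.

## A Supplementary material for Section 3

### A.1 Cited results and block notation

**(K)** Let $f,g$ be continuous, even, log-concave densities on $\mathbb R$ with $\int_0^y(f-g)\ge0$ for all $y>0$. Then $\int_V\prod_if(y_i)\,dy\ge\int_V\prod_ig(y_i)\,dy$ for every subspace $V$ (Kanter, 1977).

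**(S)** Let $Z$ be a centered Gaussian vector, and let $h\ge0$ be even and nonincreasing on $[0,\infty)$. Then $\mathbb E\prod_ih(Z_i)\ge\prod_i\mathbb Eh(Z_i)$ (Šidák, 1967).

**(B)** If $\mu$ is a rotationally invariant log-concave measure and $K$ is a symmetric convex body, then $y\mapsto\mu(e^yK)$ is log-concave (Cordero-Erausquin and Rotem, 2023).

**(V)** The Gaussian convolution of a nonzero bounded function with $n$ sign changes has at most $n$ zeros, counted with multiplicity (Karlin, 1968).

**(HW)** Let $(a_i,b_i)$ be independent pairs of centered real variables with subgaussian norms at most $\alpha$ and $\beta$. If $A$ is symmetric and $\alpha\beta\|A\|\le c$, then
$$\log\mathbb Ee^{a^\top Ab}\le\mathbb Ea^\top Ab+C\alpha^2\beta^2\|A\|_{\rm HS}^2.$$
The case $a=b$ is the Hanson–Wright inequality (Rudelson and Vershynin, 2013). The general case follows by rescaling to $\alpha=\beta$, polarization and Cauchy–Schwarz.

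**(LC)** A log-concave density on $\mathbb R$ with standard deviation $\varsigma$ is at most $1/\varsigma$ everywhere and at least $c/\varsigma$ at its mean. Independent samples $S,S'$ from it satisfy $\varsigma\le C\,\mathbb E|S-S'|$ (Lovász and Vempala, 2007). If log-concave densities converge weakly to a continuous density, they converge uniformly (Cule and Samworth, 2010).

Order the coordinates so that $P_{11}\ge\dots\ge P_{dd}$. Split vectors as $(y',y'')\in\mathbb R^p\times\mathbb R^{d-p}$, and write
$$P=\begin{pmatrix}I-N&E\\E^\top&N'\end{pmatrix},\qquad M=\begin{pmatrix}-N&E\\E^\top&N'\end{pmatrix},\qquad M[y]=y^\top My.$$
Then $0\preceq N\preceq I$, $N'\succeq0$, $EE^\top=N(I-N)$, and $\tau:=\operatorname{tr}N=\operatorname{tr}N'$. Splitting the sum defining $D$ at $i=p$ gives $P_{pp}\tau+(1-P_{pp})\tau\le D\le2\tau$. Thus
$$\tau\le D\le2\tau,\qquad \|M\|\le1,\qquad \|M\|_{\rm HS}^2=\sum_i|M_{ii}|=2\tau.$$
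We write $\mu_z$ for the measure $e^{-zx^2}dx/\ell(z)$ on $[-1/2,1/2]$.

### A.2 Proof of Proposition 1

Let $V$ be the nullspace of $U^\top$, let $k=d-p$, and put $g_\lambda(y)=\int_{-1/2}^{1/2}e^{-\lambda(x-y)^2}dx$. Integrating $e^{-\lambda\|x-y\|^2}$ over $y\in V$ gives
$$L_U(\lambda)=(\lambda/\pi)^{k/2}\int_V\prod_ig_\lambda(y_i)\,dy. \tag{2}$$

**Monotonicity.** Rescale $g_\lambda$ horizontally and vertically to a density $\hat g_\lambda$ with $\hat g_\lambda(0)=1$. Then (2) reads $r(\lambda)=\int_V\prod_i\hat g_\lambda(y_i)\,dy$. Moreover, $\hat g_\lambda$ is the density of $aX_1+bG$ for some $a,b>0$ with $b/a=(2\lambda)^{-1/2}$.

Let $\lambda'<\lambda$ have parameters $a',b'$. The density of $aX_1+bG$ at zero is strictly decreasing in both $a$ and $b$. Since $b'/a'>b/a$, this forces $b'>b$.

Hence $\hat g_\lambda-\hat g_{\lambda'}$ is the Gaussian convolution of the difference between a centered uniform density and a positive, even, unimodal density. That difference has at most four sign changes. The even function $\hat g_\lambda-\hat g_{\lambda'}$ has a double zero at the origin, so by (V) it has at most one positive zero. It has integral zero and is negative near infinity. Therefore $\int_0^y(\hat g_\lambda-\hat g_{\lambda'})\ge0$ for all $y>0$, and (K) gives $r(\lambda)\ge r(\lambda')$.

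**Stability.** By monotonicity it suffices to treat small $\lambda$. Put
$$h(w)=e^{-w^2/24}\int e^{wx}d\mu_\lambda(x).$$
For $w>0$, the logarithmic derivative of the integral is the mean of $|x|\tanh(w|x|)$ under the weight $\cosh(wx)e^{-\lambda x^2}$. This mean decreases with $\lambda$, and at $\lambda=0$ it is $\frac12\coth\frac w2-\frac1w\le\frac w{12}$. So $h$ is even and nonincreasing on $[0,\infty)$.

We have $g_\lambda(y)=\ell(\lambda)e^{-\lambda(1-\lambda/6)y^2}h(2\lambda y)$. Let $\beta=2\lambda/(1-\lambda/6)$, and let $Z$ be standard Gaussian on $V$. Then (2) becomes
$$r(\lambda)=\big(\ell(\lambda)(1-\lambda/6)^{-1/2}\big)^k\,\mathbb E\prod_ih(\sqrt\beta Z_i).$$
Define
$$\Psi_\lambda(u)=\log\mathbb Eh(\sqrt uG)=-\tfrac12\log(1+u/12)+\log\int e^{ux^2/(2+u/6)}d\mu_\lambda(x).$$
The case $d=k=1$, in which $r=1$, shows that $\ell(\lambda)(1-\lambda/6)^{-1/2}=e^{-\Psi_\lambda(\beta)}$. The variances $q_i=1-P_{ii}$ of the $Z_i$ sum to $k$. So (S) gives
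$$\log r(\lambda)\ge\sum_i\big(\Psi_\lambda(\beta q_i)-q_i\Psi_\lambda(\beta)\big).$$
The function $\Psi_\lambda(u)$ is jointly smooth near $(0,0)$, with $\Psi_\lambda(0)=0$ and $\Psi_0''(0)=-1/480$. For small $\lambda$ we thus have $\Psi_\lambda''\le-1/500$ on $[0,\beta]$. Each summand is then at least $\beta^2q_i(1-q_i)/1000$. ∎

### A.3 Proofs of Proposition 2 and Theorem 1

Apply (B) to Lebesgue measure on $B_d(1)$ and $K=(P+\epsilon(I-P))\mathcal C^d$. The measure of $K/R$ is
$$R^{-d}\epsilon^{d-p}\Pr\big(Q+\epsilon^2\|X-PX\|^2\le R^2\big).$$
So this probability is log-concave in $\log R$, and we let $\epsilon\to0$. The density of $U^\top X$ is even and log-concave, hence nonincreasing on rays. Thus $F_U(s)/s^{p/2}$ is nonincreasing, which bounds the slopes. This proves Proposition 2. ∎

Fix $s$, and let $a\in[0,p/2]$ be a supporting slope, so that $F_U(u)\le F_U(s)(u/s)^a$ for all $u>0$. If $a=0$, then $F_U(s)=1$. Otherwise put $\lambda=a/s$. From $L_U(\lambda)=\int_0^\infty\lambda e^{-\lambda u}F_U(u)\,du$ we obtain
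$$e^{\lambda s}L_U(\lambda)\le\Theta(a)F_U(s)\le\Theta(p/2)F_U(s), \tag{3}$$
where $\Theta(a)=\Gamma(a+1)(e/a)^a$ is increasing. Markov's inequality and Proposition 1 give $F_0(s)\le e^{\lambda s}\ell(\lambda)^p\le e^{\lambda s}L_U(\lambda)$. Finally, $\Theta(p/2)\le\sqrt{\pi p}\,e^{1/(6p)}\le\sqrt{\pi(p+1)}$. This proves Theorem 1. ∎

For later use, define
$$q_{U,\lambda}(u)=\lambda e^{-\lambda u}F_U(u)/L_U(\lambda).$$
By Proposition 2 this is a log-concave density. It is the density of the sum of two independent variables: $Q$ tilted by $e^{-\lambda Q}$, and an exponential variable of rate $\lambda$. For every $\lambda>0$,
$$\frac{F_U(s)}{F_0(s)}=r(\lambda)\frac{q_{U,\lambda}(s)}{q_{0,\lambda}(s)}. \tag{4}$$

### A.4 Small radii: proof of Theorem 2(a)

**Projections close to a coordinate projection.** We first find absolute constants $c_1,\tau_0>0$ such that $F_U(s)>F_0(s)$ whenever $s\le c_1p$ and $0<\tau\le\tau_0$. Put $R=\sqrt s$, and assume $\tau\le1/2$.

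Since $P$ has rank $p$, we can write $Q=(X'+b)^\top(I-N)(X'+b)$ with $b=(I-N)^{-1}EX''$. Therefore
$$F_U(s)=\mathbb E\operatorname{vol}\big((\mathcal C^p+b)\cap\mathcal E\big),\qquad\mathcal E=\{y:\|y\|^2-y^\top Ny\le s\}.$$
Here $\mathbb E\|b\|^2=\operatorname{tr}(N(I-N)^{-1})/12\le\tau/6$ and $\mathbb E\|b\|^4\le C\tau^2$. In particular, $\Pr(\|b\|>1/4)\le C\tau^2$.

If $R\le1/8$, then $\mathcal E\subset\mathcal C^p+b$ whenever $\|b\|\le1/4$. Since $\operatorname{vol}\mathcal E\ge(1+\tau/2)F_0(s)$, the claim follows for small $\tau$. We may thus assume $R>1/8$. Then $p\ge1/(64c_1)$ is large.

Let $K$ be a translate of $\mathcal C^n$ by a vector with entries in $[-1/4,1/4]$, and put $H(u)=\operatorname{vol}(K\cap B_n(\sqrt u))$. Then
$$\frac n{25}\le\frac{uH'(u)}{H(u)}\le\frac n2\qquad(0<u\le n/320). \tag{5}$$
The upper bound holds because $K$ is convex and contains the origin. For the lower bound, an inscribed cube gives $H(20u)\ge(80u/n)^{n/2}$, while $H(u)\le(2\pi eu/n)^{n/2}$. By Brunn–Minkowski, $\log H$ is concave in $\sqrt u$, and hence in $u$. So $19uH'/H\ge\frac n2\log\frac{80}{2\pi e}\ge0.77n$.

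Fix $b$ with $\|b\|\le1/4$. We estimate the loss from the translation, and then the gain from the ellipsoid.

*The loss.* Move $\mathcal C^p$ to $\mathcal C^p+b$ one coordinate at a time. At step $i$, the slice of the intersection with $B_p(R)$ at height $x$ has volume $\psi(x)=H(s-x^2)$, with $n=p-1$ and $H=0$ on the negative axis. By (5),
$$\psi(x)\ge cH(s)\ \text{ for }|x|\le\sqrt{s/p},\qquad\psi(x)\le H(s)e^{-cpx^2/s}\ \text{ for all }x. \tag{6}$$
So the volume before the step is at least $c\sqrt{s/p}\,H(s)$. By (5), the step removes
$$\int_0^{|b_i|}\big(\psi(\tfrac12-y)-\psi(\tfrac12+y)\big)dy\le b_i^2\sup_{u\le s-1/16}H'(u)\le b_i^2\,\frac psH(s)e^{-cp/s}.$$
The relative loss is at most $C(p/s)^{3/2}e^{-cp/s}b_i^2$. Hence $K_R=(\mathcal C^p+b)\cap B_p(R)$ satisfies
$$\operatorname{vol}K_R\ge(1-\vartheta\|b\|^2)F_0(s),$$
where $\vartheta\to0$ as $c_1\to0$.

*The gain.* Let $Y$ be uniform on $K_R$. Let $\Omega\subset K_R$ consist of the points of $B_p(R)$ whose ray from the origin stays in $\mathcal C^p+b$ up to radius $R(1+1/p)$. Polar coordinates and (5), with $n=p$ and $u=s(1+1/p)^2$, give $\Pr(Y\in\Omega)\ge2/(25e)$.

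Along such a ray, with direction $\theta$, the set $(\mathcal C^p+b)\cap\mathcal E$ reaches radius at least $R(1+\min\{1/p,\theta^\top N\theta/2\})$. Let $\nu_j,v_j$ be the eigenvalues and unit eigenvectors of $N$. Since $\sum\nu_j\le1$, concavity gives
$$\frac{\operatorname{vol}((\mathcal C^p+b)\cap\mathcal E)}{\operatorname{vol}K_R}\ge1+\sum_j\nu_j\,\mathbb E\Big[\mathbf 1_\Omega(Y)\min\Big\{1,\frac{p\langle v_j,Y\rangle^2}{2s}\Big\}\Big].$$

Condition on all the $|Y_i|$ and on the signs of those exceeding $1/4$. The other signs are independent and uniform. By (6), every unit vector $v$ therefore satisfies
$$\operatorname{Var}\langle v,Y\rangle\ge\sum_iv_i^2\,\mathbb E[Y_i^2;|Y_i|\le1/4]\ge cs/p.$$
By (LC), $\Pr(|\langle v,Y\rangle|\le c\sqrt{s/p})\le1/(25e)$ for a small absolute $c$. So the volume ratio is at least $1+c\tau$.

Averaging over $b$ yields
$$F_U(s)\ge(1+c\tau)(1-\vartheta\tau/6-C\tau^2)F_0(s).$$
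This exceeds $F_0(s)$ once $c_1$ and $\tau_0$ are small.

**The remaining projections.** If (a) fails, there is a sequence with $s/p\to0$, $\tau\ge\tau_0$ and $F_U(s)\le F_0(s)\le(2\pi es/p)^{p/2}$. Markov's inequality gives $F_U(p/6)\ge1/2$. So the slope $a$ in (3) is eventually at least $p/4$, and $\lambda=a/s\to\infty$. By (3), $q_{U,\lambda}(s)\ge\lambda/\Theta(p/2)$.

If $S$ has density $q_{0,\lambda}$, then $\lambda S$ is a standard exponential variable plus $p$ independent copies of $G^2/2$ conditioned on $|G|\le\sqrt{\lambda/2}$. Pass to a subsequence on which $p$ is constant or tends to infinity.

- If $p$ is constant, $\lambda S$ converges to the Gamma$(p/2+1)$ law, whose maximal density is $1/\Theta(p/2)$.
- If $p\to\infty$, $\lambda S$ is asymptotically normal with variance $(1+o(1))p/2$, and $\Theta(p/2)\sim\sqrt{\pi p}$.

In both cases (LC) gives $\max q_{0,\lambda}\le(1+o(1))\lambda/\Theta(p/2)$. By (4) and Proposition 1, $F_U(s)/F_0(s)\ge(1-o(1))e^{c\tau_0}>1$. This is a contradiction. ∎

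### A.5 Bounds in the complex plane

Fix $\Lambda\ge1$. Constants in this subsection may depend on $\Lambda$. For $\lambda\in[0,\Lambda]$, let $Y$ have independent coordinates, with law $\mu_\lambda$ for $i\le p$ and uniform for $i>p$.

**Lemma 1.** *Given $T,\rho\ge1$, there are $\epsilon_0,C>0$ with the following property. Let $\epsilon\le\epsilon_0$, and let $\nu$ be a symmetric probability measure on the circle $|w|=\rho$. Let $W$ have independent coordinates, with law $(1-\epsilon)\mu_\lambda+\epsilon\nu$ for $i\le p$ and uniform for $i>p$. If $|z|\le T$ and $|\operatorname{Re}z-\lambda|\le\epsilon_0$, then $\mathbb E|e^{-zM[W]}|\le e^{CD}$.*

*Proof.* A density $f\propto e^{-\lambda x^2+wx}$ on $[-1/2,1/2]$, with mean $m$, satisfies
$$2\lambda\operatorname{Var}f=1-(\tfrac12-m)f(\tfrac12)-(\tfrac12+m)f(-\tfrac12)<1.$$
Its variance tends to zero as $|w|\to\infty$, uniformly in $\lambda\le\Lambda$. Let $\varsigma^2$ be the supremum of the variance over $w$, so that $\int e^{wx}d\mu_\lambda\le e^{\varsigma^2w^2/2}$. By compactness, there is $q>1$ such that $\gamma=2q\lambda\varsigma^2\le1-c$ for all $\lambda\le\Lambda$.

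Condition on $Y''$. Since $N\succeq0$, the function $e^{-q\lambda M[Y]}$ is a positive mixture of exponentials of linear functions of $Y'$. Replacing $Y'$ by a Gaussian vector with covariance $\varsigma^2I$ can only increase its mean. The Gaussian mean is
$$\det(I-\gamma N)^{-1/2}\exp\Big(q\lambda\,Y''^\top\big(\gamma E^\top(I-\gamma N)^{-1}E-N'\big)Y''\Big).$$
Since $P\succeq0$ and $I-\gamma N\succeq I-N$, the Schur complement gives $E^\top(I-\gamma N)^{-1}E\preceq N'$. Therefore $\mathbb Ee^{-q\lambda M[Y]}\le\det(I-\gamma N)^{-1/2}\le e^{CD}$.

Couple $W=Y+Z$ coordinatewise so that $\Pr(Z_i\ne0)\le\epsilon$. The $Z_i$ are centered and bounded by $\rho+1$, so their subgaussian norms tend to zero with $\epsilon_0$. Now
$$-\operatorname{Re}(zM[W])=-\lambda M[Y]+(\lambda-\operatorname{Re}z)M[Y]-\operatorname{Re}\big(z(2Y+Z)^\top MZ\big).$$
The last two terms consist of three real bilinear forms as in (HW). Each has mean $O(D)$, and its product $\alpha\beta$ tends to zero with $\epsilon_0$. Hölder's inequality, with exponent $q$ on the first term, finishes the proof. ∎

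**Lemma 2.** *There are $\eta\in(0,1)$ and $c,C>0$ such that the following hold.*

*(i) Within distance $\eta$ of $[0,\Lambda]$, $r$ is analytic and $|r(z)|\le e^{CD|z|^2}$. Within distance $\eta/4$, for $j\ge2$,*
$$|r^{(j)}(z)|\le C_jD(1+D)^{j/2-1}e^{CD|z|^2}.$$

*(ii) If $D\le cp$ and $z=\lambda+i\xi$, with $0\le\lambda\le\Lambda$ and $|\xi|\ge\eta/4$, then $|L_U(z)|\le\ell(\lambda)^p(1+|\xi|)^{-cp}$.*

*(iii) If $p$ is large, $D\le cp$ and $0\le\lambda\le\Lambda$, then*
$$\int_{|\xi|\ge\eta/4}\big|L_U(\lambda+i\xi)-\ell(\lambda+i\xi)^p\big|\,d\xi\le CDp^{-5}\ell(\lambda)^p.$$

*Proof.* Let $m$ be an even complex measure on $[-1/2,1/2]$, with moments $m_j$ and total variation $\|m\|$. On the circle $w=\rho e^{i\theta}$, with $\rho\ge1$, define
$$d\tilde m=\Big(m_0+2\operatorname{Re}\sum_{j\ge1}m_j\rho^{-j}e^{-ij\theta}\Big)\frac{d\theta}{2\pi}.$$
This measure is symmetric, and $\int w^jd\tilde m=m_j$ for all $j\ge0$. So $m$ and $\tilde m$ give the same integral to every entire function. The density of $\tilde m$ differs from $m_0$ by at most $2\|m\|/(2\rho-1)$.

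(i) Let $|z-\lambda|\le\eta$, with $\eta$ small. Write $\mu_z=(1-\epsilon)\mu_\lambda+\epsilon m$, where $\epsilon=C\eta$, $m_0=1$ and $\|m\|\le2$. For $\rho=3$, $\tilde m$ is a probability measure. Replacing $m$ by $\tilde m$ in each of the first $p$ coordinates gives
$$r(z)=\mathbb Ee^{-zM[W]},$$
with $W$ as in Lemma 1. Hence $|r(z)|\le e^{CD}$.

For $|z|$ below a small constant, apply (HW) to this representation directly. Since $\mathbb EM[W]=\tau(1/12-\int x^2d\mu_z)=O(D|z|)$, we obtain $|r(z)|\le e^{CD|z|^2}$. For larger $|z|$ this follows from the previous bound.

If $D\ge1$, the derivative bounds follow from Cauchy's estimate on a disc of radius $\eta/(2\sqrt D)$. If $D\le1$, then $\operatorname{Re}(r(z)-r(\lambda))\le CD$, because $r(\lambda)\ge1$. They then follow from the Borel–Carathéodory inequality.

(ii) Let $\tilde X$ be an independent copy of $X$, and put $h=X-\tilde X$. Then $X^\top PX-\tilde X^\top P\tilde X=\langle X+\tilde X,Ph\rangle$. Given $h$, the coordinates of $X+\tilde X$ are independent and uniform on $[-(1-|h_i|),1-|h_i|]$. Thus
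$$|L_U(i\xi)|^2=\mathbb E\prod_i\frac{\sin(\xi t_i)}{\xi t_i},\qquad t_i=(1-|h_i|)(Ph)_i. \tag{7}$$

We may assume $\tau\le p/4$. Then at least $n=\lceil p/2\rceil$ eigenvalues of $I-N$ are at least $1/2$. Its principal minors of order $n$ therefore sum to at least $2^{-n}$. So some $J$ with $|J|=n$ has $\det P_{JJ}\ge4^{-p}$.

In (7), keep only the factors in $J$ and condition on the other coordinates of $h$. Each $h_i$ has density $1-|h_i|$, and the product of this density with the $i$th factor has modulus at most $|\xi(Ph)_i|^{-1/2}$. Substitute $y=P_{JJ}h_J$ and use $\|y\|^2\le n$. This gives
$$|L_U(i\xi)|^2\le4^pe^n\Big(\sup_a\int|\xi(y+a)|^{-1/2}e^{-y^2}dy\Big)^n\le\big(C|\xi|^{-1/2}\big)^n.$$
Also $|L_U|\le1$ on $\operatorname{Re}z\ge0$. The Phragmén–Lindelöf principle, applied to $(1+z)^{n/4}L_U(z)$, gives $|L_U(z)|\le(C/|1+z|)^{n/4}$ on that half-plane. Since $\ell(\lambda)\ge e^{-\Lambda/4}$, this proves (ii) for $|\xi|$ above a constant.

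For the remaining bounded range of $\xi$, take $m=e^{-zx^2}dx/\ell(\lambda)$. Then $|m|=\mu_\lambda$, and by compactness $|m_0|\le1-2\kappa$ for a constant $\kappa>0$. Choose $\rho$ so large that $\|\tilde m\|\le1-\kappa$. Replace $m$ by $(1-\epsilon_0)m+\epsilon_0\tilde m$ in each of the first $p$ coordinates. The variation of this measure has mass at most $1-\epsilon_0\kappa$, and after normalization it has the form in Lemma 1. Therefore
$$|L_U(z)|\le\ell(\lambda)^p(1-\epsilon_0\kappa)^pe^{CD},$$
which suffices when $D\le cp$.

(iii) If $D\ge p^{-20}$, apply (ii) to $U$ and to a coordinate projection. If $0<D<p^{-20}$, the same argument handles $|\xi|\ge D^{-1/16}$. For smaller $|\xi|$, write
$$L_U(z)/\ell(\lambda)^p=\mathbb E\big[e^{-i\xi\|Y'\|^2}e^{-zM[Y]}\big],$$
and expand the second exponential to second order.

In the terms of order one and two, only even monomials contribute. They involve at most two coordinates each, and their coefficients have absolute sum $O(D)$. These terms are thus at most $CD(1+\xi^2)|\ell(z)/\ell(\lambda)|^{p-2}$. By (ii) for a coordinate projection, this integrates to $O(De^{-cp})$.

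By (HW), $\mathbb Ee^{c|M[Y]|/\sqrt D}\le C$. So the remainder is at most $C(1+|\xi|)^3D^{3/2}$, which integrates to $O(D^{5/4})=O(Dp^{-5})$. ∎

We will also use the elementary bound $|\ell(\lambda+i\xi)|\le\ell(\lambda)e^{-c\xi^2}$, valid for $|\xi|\le1$ and $0\le\lambda\le\Lambda$.

### A.6 Intermediate radii

Consider a sequence with
$$p\to\infty,\qquad D>0,\qquad s\ge c_0p,\qquad(p/12-s)/\sqrt p\to\infty.$$
We show that eventually $F_U(s)>F_0(s)$. Take $\Lambda=3/c_0$.

The function $v(\lambda)=\int x^2d\mu_\lambda$ has negative derivative, with $v(0)=1/12$ and $v(\lambda)\le1/(2\lambda)$. Define $\lambda$ by $pv(\lambda)=s$. Then $\lambda\le\Lambda$ and $\lambda\asymp(p/12-s)/p$, so $\lambda\sqrt p\to\infty$. By passing to subsequences, it suffices to treat two cases.

**Case 1: $D\lambda^2$ is bounded.** Then $D=o(p)$. Put
$$z=\lambda+i\xi,\qquad\chi(\xi)=e^{i\xi s}\big(\ell(z)/\ell(\lambda)\big)^p,\qquad w(z)=(r(z)-1)/z.$$
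Laplace inversion and Lemma 2(iii) give
$$\frac{2\pi(F_U(s)-F_0(s))}{e^{\lambda s}\ell(\lambda)^p}=\int_{|\xi|\le\eta/4}\chi(\xi)w(z)\,d\xi+O(Dp^{-5}).$$
On this interval $|\chi(\xi)|\le e^{-cp\xi^2}$. By the choice of $\lambda$, the integral of $\chi$ is asymptotic to $\sqrt{2\pi/(p|v'(\lambda)|)}$.

Proposition 1 gives $w(\lambda)\ge cD\lambda$. Since $w'(z)=\int_0^1y\,r''(yz)\,dy$, Lemma 2(i) gives $|w(z)-w(\lambda)|\le CD|\xi|e^{CD\xi^2}$. The right side of the inversion formula is therefore at least
$$cD\lambda/\sqrt p-CD/p,$$
which is eventually positive.

**Case 2: $D\lambda^2\to\infty$.** Choose $\lambda'>0$ so that $q_{U,\lambda'}$ has mean $s$. That is,
$$s=-(\log L_U)'(\lambda')+1/\lambda'.$$
Since $r$ is nondecreasing, $s\le(p/2+1)/\lambda'$, and so $\lambda'\le\Lambda/2$.

The function $K(y)=\log L_U(y)+yp/12$ is convex and nonnegative. By Lemma 2(i) and $D\le p$, it is at most $Cpy^2$ on $[0,\Lambda]$. Hence
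$$p/12-s\le K'(\lambda')\le K(2\lambda')/\lambda'\le Cp\lambda'.$$
Thus $\lambda'\ge c\lambda$. It follows that $g=D\lambda'^2\to\infty$, and that eventually $y=p^{-1/2}\le\lambda'/2$.

For independent $S,S'$ with density $q_{U,\lambda'}$, Lemma 2(i) and $r(\lambda')\ge1$ give
$$\mathbb Ee^{y(S-S')}=\frac{L_U(\lambda'-y)L_U(\lambda'+y)}{L_U(\lambda')^2}\cdot\frac{\lambda'^2}{\lambda'^2-y^2}\le Ce^{Cg}.$$
By symmetry and Jensen's inequality, $\mathbb E|S-S'|\le Cg\sqrt p$. So (LC) gives $q_{U,\lambda'}(s)\ge c/(g\sqrt p)$. The density $q_{0,\lambda'}$ has variance at least $cp$, so it is at most $C/\sqrt p$. By (4) and Proposition 1,
$$F_U(s)/F_0(s)\ge ce^{cg}/g\to\infty.\qquad∎$$

### A.7 The critical window

**Lemma 3.** *The second and third cumulants of $Q$ are*
$$\kappa_2=\frac p{180}+\frac D{120},\qquad\kappa_3=\frac p{3780}+\kappa',\qquad\kappa'=\sum_iP_{ii}(1-P_{ii})\Big(\frac1{120}-\frac{1+P_{ii}}{252}\Big).$$
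*In particular, $D/2520\le\kappa'\le D$. Uniformly in $d$, $U$ and $u$,*
$$F_U(p/12+u)=\mathcal G\Big(u;\sqrt{\kappa_2},\frac{\kappa_3}{6\kappa_2}\Big)+O(p^{-0.95}),$$
*where $\mathcal G(u;\varsigma,\beta)=\Phi(u/\varsigma)+(\beta/\varsigma)(1-u^2/\varsigma^2)\varphi(u/\varsigma)$.*

*Proof.* For smooth $g$, the Euler–Maclaurin formula gives
$$\mathbb E[X_1g(X_1)]=\frac{\mathbb Eg'}{12}-\frac{\mathbb Eg'''}{720}+\frac{\mathbb Eg^{(5)}}{30240}+O\big(\mathbb E|g^{(7)}|\big).$$
Apply this in coordinate $i$ to $g=\partial_ie^{-zQ}$, where $z$ is imaginary and $|z|\le1$, and sum over $i$. The left sides sum to $2zL_U'(z)$. With $Y=PX$,
$$\begin{aligned}
e^{zQ}\partial_i^2e^{-zQ}&=4z^2Y_i^2-2zP_{ii},\\
e^{zQ}\partial_i^4e^{-zQ}&=12z^2P_{ii}^2-48z^3P_{ii}Y_i^2+\cdots,\\
e^{zQ}\partial_i^6e^{-zQ}&=-120z^3P_{ii}^3+\cdots.
\end{aligned}$$
The omitted terms and the eighth derivatives contribute $O(p|z|^4)$ in total, because $\mathbb EY_i^{2j}\le C_jP_{ii}^j$.

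Put $S_j=\sum_iP_{ii}^j$ and $T=\sum_iP_{ii}Y_i^2$. Then $\mathbb ET=S_2/12$. Also $\operatorname{Var}T\le Cp$, since $T$ is a quadratic form of rank at most $p$ and norm at most one. Using $\sum Y_i^2=Q$ and dividing by $2z$, we get
$$\Big(1+\frac z6\Big)L_U'=\Big(-\frac p{12}-\frac{S_2z}{120}+\frac{S_2z^2}{360}-\frac{S_3z^2}{504}\Big)L_U+\frac{z^2}{30}\mathbb E\big[(T-\mathbb ET)e^{-zQ}\big]+O(p|z|^3).$$
The last expectation vanishes at $z=0$. Comparing Taylor coefficients gives $\kappa_2=p/72-S_2/120$ and $\kappa_3=p/216-S_2/120+S_3/252$, which are the stated formulas. Bounding that expectation by $C\sqrt p$ gives
$$L_U'=\big(-p/12+\kappa_2z-\kappa_3z^2/2\big)L_U+O\big(\sqrt p|z|^2+p|z|^3\big).$$
Solving this equation along the imaginary axis, we obtain for $|\xi|\le1$
$$\big|e^{i\xi p/12}L_U(i\xi)-e^{-\kappa_2\xi^2/2+i\kappa_3\xi^3/6}\big|\le C\big(\sqrt p|\xi|^3+p\xi^4\big). \tag{8}$$

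For $|\xi|\ge p^{-0.49}$ we use (7). Markov's inequality with eighth moments gives $\Pr(\max_i|t_i|>p^{0.49})\le Cp^{-2.9}$.

Given the values $|h_i|$, the vector $(t_i)$ is the image of independent random signs under the matrix $A_{ij}=(1-|h_i|)P_{ij}|h_j|$, which has norm at most one. The quantity $\|A\|_{\rm HS}^2$ has mean at least $cp$. It changes by at most $2P_{ii}$ when $|h_i|$ changes. McDiarmid's inequality and then (HW) show that $\sum t_i^2\ge cp$, except with probability $Ce^{-cp}$.

Since $|\sin y/y|\le e^{-c\min\{y^2,1\}}$, the product in (7) is at most $e^{-cp^{0.02}}$ outside these exceptional events. Thus $|L_U(i\xi)|\le Cp^{-1.4}$ for $|\xi|\ge p^{-0.49}$.

Apply Esseen's smoothing inequality with cutoff $\sqrt p$. On $|\xi|\le p^{-0.49}$, the error (8) contributes $O(p^{-0.96})$. Linearizing the cubic exponential, the remaining frequencies, and the cutoff each contribute $O(1/p)$. ∎

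Now fix $A>0$ and $\varepsilon>0$, and let $s=p/12+u$ with $|u|\le A\sqrt p$. Put $\sigma^2=p/180$ and $x=u/\sigma$. Then $x$ is bounded and $x^2=O(|u|/\sqrt p)$. Constants below may depend on $A$ and $\varepsilon$.

**Case 1: $0<D\le p^{0.6}$.** By Lemma 3 and Lemma 2(i), for $|z|\le\eta/4$,
$$r(z)=1+\frac D{240}z^2-\frac{\kappa'}6z^3+a_4z^4+O\big(D(1+D)^{3/2}|z|^5e^{CD|z|^2}\big),$$
where $|a_4|\le CD(1+D)$. Let $f_0=F_0'$. Fourier inversion, with Lemma 2(ii) and (iii) at $\lambda=0$, gives
$$F_U(s)-F_0(s)=\frac D{240}f_0'(s)-\frac{\kappa'}6f_0''(s)+a_4f_0'''(s)+O\big(D(1+D)^{3/2}p^{-5/2}\big).$$
The error is $o(Dp^{-3/2})$.

The function $f_0$ is the density of a sum of $p$ independent copies of $X_1^2$. The standard local Edgeworth expansion, which follows by Fourier inversion from the bounds on $\ell$ above, gives for $j\le3$
$$\sigma^{j+1}f_0^{(j)}(s)=\varphi^{(j)}(x)-\frac{\varphi^{(j+3)}(x)}{126\sigma}+O(1/p).$$
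Consequently,
$$\frac{\sigma^3f_0'(s)}{\varphi(x)}=-u-\frac1{42}+o(1+|u|),\qquad\frac{\sigma^3f_0''(s)}{\varphi(x)}=-1+o(1+|u|),$$
and $\sigma^3f_0'''(s)=O((1+|u|)/p)$. Substituting, we obtain, uniformly in this case,
$$F_U(s)-F_0(s)=\frac{D\varphi(x)}{240\sigma^3}\Big(-u-\frac1{42}+\frac{40\kappa'}D+o(1+|u|)\Big). \tag{9}$$
Since $40\kappa'/D\ge1/63$, this is positive for large $p$ whenever $u\le-1/126-\varepsilon$.

**Case 2: $D>p^{0.6}$.** Let $u\le-1/126-\varepsilon$. By Lemma 3,
$$\sqrt{\kappa_2}-\sigma\asymp\frac D{\sqrt p},\qquad0\le\frac{\kappa_3}{6\kappa_2}-\frac1{126}=\frac{\kappa'-D/2520}{6\kappa_2}\le\frac{CD}p.$$
With $y=u/\varsigma$, the derivatives of $\mathcal G$ are
$$\partial_\varsigma\mathcal G=-\varsigma^{-2}\varphi(y)\big(u+\beta(1-4y^2+y^4)\big),\qquad\partial_\beta\mathcal G=\varsigma^{-1}(1-y^2)\varphi(y).$$
First increase $\varsigma$ from $\sigma$ to $\sqrt{\kappa_2}$, keeping $\beta=1/126$. For large $p$, this increases $\mathcal G$ by at least $cDp^{-3/2}(1+|u|)$. Then increase $\beta$ to $\kappa_3/(6\kappa_2)$. This decreases $\mathcal G$ by at most $CDp^{-3/2}x^2=o(Dp^{-3/2}|u|)$. Applying Lemma 3 to $U$ and to a coordinate projection, we conclude that for large $p$
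$$F_U(s)-F_0(s)\ge cp^{-0.9}-Cp^{-0.95}>0.$$

### A.8 Proofs of Theorem 2(b), Theorem 2(c) and Corollary 1

**Part (b).** If it fails, there is a sequence of counterexamples with $p\to\infty$. By (a), they satisfy $s>c_0p$. Along a subsequence, $(p/12-s)/\sqrt p$ either tends to infinity or stays bounded. Section A.6 excludes the first possibility, and Section A.7 excludes the second. ∎

**Part (c).** Write $s=p/12+u$. Let $A$ be the large absolute constant chosen below.

If $-1/126+\varepsilon\le u\le A\sqrt p$, take $d=p+1$ and $P=I-\mathbf 1\mathbf 1^\top/(p+1)$. Then $P_{ii}=D=p/(p+1)$ and $40\kappa'/D\to1/63$. So (9) is negative for large $p$.

If $u>A\sqrt p$, let the columns of $U$ be the normalized indicators of $p$ disjoint blocks of size $n$. As $n\to\infty$, $F_U(s)\to\Pr(\chi_p^2\le p+12u)$. It suffices to show that this limit is less than $F_0(s)$. For $u\ge p/6$ this is clear, since $F_0(s)=1$.

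For $u<p/6$, Bernstein's inequality gives
$$1-F_0(s)\le\exp\Big(-\frac{90u^2}{p+10u}\Big)\le\exp\Big(-\frac{54u^2}{p+6u}\Big).$$
Integrate the $\chi_p^2$ density over $[p+12u,\,p+12u+\sqrt p]$, using Stirling's formula and $y-\log(1+y)\le y^2/(2+y)$. This gives
$$\Pr(\chi_p^2>p+12u)\ge c\exp\Big(-\frac{36(u+\sqrt p/12)^2}{p+6u}\Big).$$
Since $u^2/(p+6u)\ge A^2/2$, the second bound exceeds the first when $A$ is large. ∎

**Corollary 1.** Choose $x^*$ with $U^\top x^*=U^\top x$ and $\|x^*\|_\infty=t$. As in Pfrommer et al. (2023), we use the inscribed cube $x^*+(1-2t)\mathcal C^d\subset\mathcal C^d$. Its intersection with $\Delta_x^U(R)=\Delta_{x^*}^U(R)$ has volume $(1-2t)^dF_U(s)$. Apply Theorems 1 and 2. If $R\le1/2-t$, then $s\le1/4$, so $F_0(s)=\omega_ps^{p/2}$, and $s$ lies in the range of Theorem 2(b) for all large $p$. ∎
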